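# Generic Identifiability of Two-view Models with One Low-dimensional Log-linear View

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two views that are independent given one of $K$ labels, where the posterior given the first view is a softmax over $k\le K-2$ unknown features. The features may be any measurable function of that view, provided they have a joint density. The second view has no prescribed form. For label weight vectors in an open set of full measure, we prove that the unlabeled distribution determines the model up to the names of the labels, among models with at most $K$ labels and $k$ features, if and only if its rank is at least $k+2$. This threshold does not depend on $K$, and no anchor points or third view are needed. The proof uses Ax's theorem on functional transcendence. We extend sufficiency to large finite vocabularies with generic features. When the rank is $K$ and the features are differentiable with full-rank Jacobian, linear algebra recovers a generic model from the exact auxiliary predictor. All identification results concern population distributions.

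## 1. Introduction

Unlabeled data often come as two views of one example. If the views are independent given the label, all of their dependence is due to the label. One would like to know how much of the optimum predictor this dependence reveals.

Ando and Zhang (2007) gave two answers for $K$ labels. If the auxiliary problems of predicting one view from the other have rank $K$, their solutions span the class posteriors, and labeled data must supply the coefficients. If the posterior is log-linear, one can try to fit it directly to the auxiliary problems. They stated without proof that in the non-degenerate case this recovers the weight vectors up to a permutation, and noted that EM may stop at a local optimum. Later analyses of self-supervised learning keep the rank condition and the unknown coefficients (Lee et al., 2021), or assume redundant views (Tosh et al., 2021).

In general, two views do not determine the posterior (Hall & Zhou, 2003). Known remedies fall into three groups. The first adds a third view (Kruskal, 1977; Allman et al., 2009). The second requires inputs whose posteriors reach far enough toward the boundary of the simplex, such as anchor points (Donoho & Stodden, 2003; Li et al., 2021). The third takes the features as known (Hausman et al., 1998; Jiang & Tanner, 1999).

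There are also results for unknown features. Softmax features are determined up to a linear map when the label is observed (Roeder et al., 2021). With a hidden label, identification has been obtained by imposing structure on every view: componentwise noise on independent sources (Gresele et al., 2019), or exponential-family posteriors (arXiv:2612.49199).

This paper restricts only one view, and treats its features as unknown. The restriction is that there are few features: $k\le K-2$. Our contribution is to show that for generic weight vectors, and features with a density, this removes the ambiguity exactly when the rank is at least $k+2$ (Theorem 2). Thus an auxiliary variable with $k+2$ values can determine any number of classes, and labeled data are needed only to name them. The proof shows along the way that, for almost all weight vectors, the features are determined up to an affine map even if the fitted model has too many labels (Theorem 1). Section 4 treats finite vocabularies and computation.

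## 2. Two-view Models with One Log-linear View

A *model* with $K$ labels and dimension $k$ is a joint distribution of $y\in\{1,\dots,K\}$ and views $z_1,z_2$ such that

$$P(z_1,z_2|y)=P(z_1|y)P(z_2|y), \tag{1}$$

$$P(y|z_1)=q_y(f(z_1)),\qquad q_y(u)=\frac{c_y e^{\beta_y^Tu}}{\sum_{y'}c_{y'}e^{\beta_{y'}^Tu}}. \tag{2}$$

Here $c_y>0$, $\beta_y\in\mathbb R^k$, and $f$ is a measurable map into $\mathbb R^k$. We write $P_y$ for the law of $z_2$ given $y$, and $\beta$ for the $K\times k$ matrix with rows $\beta_y^T$. All of these are unknown.

Throughout, the true model has $k\ge1$, $K\ge k+2$ and distinct $\beta_y$. Except in Section 4.1, we also assume that $f(z_1)$ has a density on $\mathbb R^k$. This density may be confined to a tiny ball, so no input need be classified with confidence. For example, $z_1$ may be an unknown invertible transformation of a Gaussian mixture with a common covariance, whose means span an affine space of dimension $k$.

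A *rival* is any model of dimension $k'\le k$, with any finite number $K'$ of labels, that gives the same law to $(z_1,z_2)$. Its components carry primes, and we assume nothing else about it. The true model is *identifiable* if every rival with $K'\le K$ equals it after the labels are renamed.

The *rank* $R$ is the dimension of the span of $P_1,\dots,P_K$. By (1),

$$P(z_2\in\cdot\,|z_1)=\sum_y q_y(f(z_1))\,P_y. \tag{3}$$

Distinct exponentials are linearly independent on every set of positive measure, so the functions $q_y\circ f$ are linearly independent. This has two consequences. First, $R$ is the dimension of the space of auxiliary predictors $\mathbf E[t(z_2)|z_1]$, so it is a property of the unlabeled distribution. Second, once $P(y|z_1)$ is known, (3) determines every $P_y$, and hence the whole model.

Without the bound on the dimension, uniqueness fails. Suppose all posteriors exceed $\epsilon/K$, and let $\bar P$ be the average of the $P_y$. Replacing $q_y$ by $(q_y-\epsilon/K)/(1-\epsilon)$ and $P_y$ by $(1-\epsilon)P_y+\epsilon\bar P$ leaves (3) unchanged. The new posterior is a softmax over $K-1$ features.

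## 3. Identification from Unlabeled Data

### 3.1. Conditional Formulation

Choose a bounded vector of auxiliary problems $t(z_2)\in\mathbb R^R$, with first coordinate $1$, such that the vectors $\mathbf E[t|y]=(1,p_y)$ span $\mathbb R^R$. These vectors then satisfy the same linear relations as the $P_y$. Let $W$ be the $R\times K$ matrix with columns $w_y=c_y\mathbf E[t|y]$, and put

$$F(u)=\sum_y w_ye^{\beta_y^Tu},\qquad \pi(u)=\frac{(F_2(u),\dots,F_R(u))}{F_1(u)}=\sum_y q_y(u)p_y.$$

For a rival, define $W',F',\pi'$ using the same $t$. Then

$$\pi(f(z_1))=\pi'(f'(z_1))\quad\text{almost surely}. \tag{4}$$

Thus unlabeled data reveal a piece of the surface $\pi(\mathbb R^k)$, but not its parameterization. We will recover the parameterization from the shape of that piece.

The lemmas below hold for any *parameters* $\theta=(\beta,W)$ and $\theta'=(\beta',W')$ with $k'\le k$, distinct $\beta_y$, and real matrices $W,W'$ that have $R$ rows and a positive first row. We keep the convention that $W$ has rank $R$.

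**Lemma 1** *Suppose the Jacobian of $\pi$ has rank $k$ somewhere. Let $U_0\subset\mathbb R^k$ and $O_0\subset\mathbb R^{k'}$ be open, and suppose $E=\{u\in U_0:\pi(u)\in\pi'(O_0)\}$ has positive measure. Then $k'=k$, and there are a ball $U\subset U_0$ and an analytic map $\varphi:U\to O_0$ with $\pi=\pi'\circ\varphi$ on $U$.*

**Proof** Choose a set $I$ of $k$ coordinates such that the Jacobian determinant of $\pi_I$ is not identically zero. By analyticity it is nonzero almost everywhere, so preimages of null sets under $\pi_I$ are null.

By Sard's theorem, the critical values of $\pi'_I$ form a null set. If $k'<k$, all its values are critical. Hence $k'=k$, and for almost every $u\in E$ we have $\pi(u)=\pi'(u')$ at a regular point $u'\in O_0$ of $\pi'_I$.

Cover these regular points by countably many open sets $O\subset O_0$ on which $\pi'_I$ has an analytic inverse. For some $O$, the set $E_O=\{u\in E:\pi(u)\in\pi'(O)\}$ has positive measure. The map $\varphi=(\pi'_I|_O)^{-1}\circ\pi_I$ is analytic on an open subset of $U_0$ containing $E_O$, and $\pi=\pi'\circ\varphi$ on $E_O$. Take a ball $U$ in that subset which meets $E_O$ in positive measure. The identity extends to $U$ by analyticity. ■

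### 3.2. Recovering the Features

The main step is to show that $\varphi$ is affine. We use the following result, in which transcendence degrees are over $\mathbb C$.

**Ax's theorem** (Ax, 1971, Theorem 3) *Let $\ell_1,\dots,\ell_N$ be holomorphic on a ball in $\mathbb C^k$, and suppose no nontrivial rational combination of them is constant. Then*

$$\operatorname{trdeg}\mathbb C(\ell_1,\dots,\ell_N,e^{\ell_1},\dots,e^{\ell_N})\ \ge\ N+\operatorname{rank}(\partial\ell_i/\partial u_j),$$

*where the rank is taken at a generic point.*

Using this theorem to turn an excess of algebraic equations into linear relations is a standard idea in the theory of unlikely intersections (Zilber, 2002). Here the excess arises because $\pi=\pi'\circ\varphi$ imposes $R-1$ equations on $k$ unknown functions.

Let $B=[\mathbf 1,\beta]$, let $\mathcal A\subset\mathbb R^K$ be its column space, and let $D(u)=\operatorname{diag}(e^{\beta_y^Tu})$. For a subspace $S\subset\mathbb R^K$, define

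$$\rho(S)=\max_u\ \dim\big(WD(u)S\big).$$

The space $WD(u)\mathcal A$ is spanned by $F(u)$ and its partial derivatives. So $\rho(\mathcal A)=k+1$ says that the Jacobian of $\pi$ has rank $k$ somewhere. Call a subspace *rational* if it is spanned by rational vectors.

**Lemma 2** *Suppose that $\rho(\mathcal A)=k+1$, and that*

$$\rho(S)>\dim(S\cap\mathcal A) \tag{5}$$

*for every rational subspace $S\ni\mathbf 1$ with $\dim(S\cap\mathcal A)\ge2$. Then every analytic map $\varphi$ from a ball into $\mathbb R^k$ with $\pi=\pi'\circ\varphi$ is affine and invertible.*

**Proof** Translate the two feature spaces so that the ball is centered at $0$ and $\varphi(0)=0$. This rescales the columns of $W$ and $W'$ and does not change $\rho$. Extend $\varphi$ to a small complex ball.

Put $\ell_y(u)=(\beta_y-\beta_1)^Tu$. Let $L$ be the rational span of the $\ell_y$, let $L'$ be the rational span of the functions $(\beta'_y-\beta'_1)^T\varphi(u)$, and let $L_0=L\cap L'$. Denote their dimensions over $\mathbb Q$ by $n,n',s$.

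Let $h$ be the dimension of the real span of $L_0$. That span lies in both $\operatorname{span}(u_1,\dots,u_k)$ and $\operatorname{span}(\varphi_1,\dots,\varphi_k)$. If $h=k$, these two spaces coincide, so $\varphi$ is linear and invertible. We assume $h<k$ and contradict (5).

For a rational space $M$ of functions, let $\mathbb F(M)$ be the field generated over $\mathbb C$ by $\{e^\ell:\ell\in M\}$. Its transcendence degree is at most $\dim_{\mathbb Q}M$. Equality holds for $M\subset L$, because exponentials of distinct linear functions are linearly independent.

Apply Ax's theorem to a basis of $L+L'$. These functions vanish at $0$, so no nontrivial rational combination is constant. Their Jacobian has rank $k$, since $\dim\mathcal A=k+1$. They lie in the span of the $u_i$ and $\varphi_i$, which has dimension at most $2k-h$. Therefore

$$\operatorname{trdeg}\mathbb F(L+L')\ \ge\ (n+n'-s)+k-(2k-h). \tag{6}$$

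Let $\mathbb K$ be the field generated over $\mathbb F(L_0)$ by the coordinates of $\pi$, and write $\operatorname{trdeg}\mathbb K=s+\delta$. Since $\pi=\pi'\circ\varphi$, the field $\mathbb K$ lies in both $\mathbb F(L)$ and $\mathbb F(L')$. These two fields generate $\mathbb F(L+L')$, so

$$\operatorname{trdeg}\mathbb F(L+L')\ \le\ n+n'-(s+\delta). \tag{7}$$

Comparing (6) and (7) gives $\delta\le k-h$.

We now express this bound through $W$. Let $\Lambda$ be the space of $\mathbb Q$-linear maps $\lambda:L\to\mathbb R$ that vanish on $L_0$, and set

$$S=\{(\lambda(\ell_y)+a)_{y=1}^K:\ \lambda\in\Lambda,\ a\in\mathbb R\}.$$

This is a rational subspace containing $\mathbf 1$. Each $\lambda\in\Lambda$ defines a derivation of $\mathbb F(L)$ by $\partial_\lambda e^\ell=\lambda(\ell)e^\ell$, and this derivation vanishes on $\mathbb F(L_0)$.

The derivations $\mathbb K\to\mathbb F(L)$ that vanish on $\mathbb F(L_0)$ form an $\mathbb F(L)$-vector space of dimension $\delta$. So all minors of order $\delta+1$ of the matrix $(\partial_\lambda\pi_j)$ vanish identically. At a real point $u$, the vectors $\partial_\lambda\pi(u)$ form the image of $WD(u)S$ under the differential of $x\mapsto(x_2,\dots,x_R)/x_1$ at $F(u)$. The kernel of that differential is the line through $F(u)$. Hence

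$$\rho(S)\le\delta+1\le k-h+1.$$

Finally, the vectors $v\in\mathbb R^k$ at which all of $L_0$ vanishes form a space of dimension $k-h$. Each gives an element $\lambda(\ell)=\ell(v)$ of $\Lambda$, so $\beta v\in S\cap\mathcal A$. Together with $\mathbf 1$, this gives $\dim(S\cap\mathcal A)\ge k-h+1\ge2$, contradicting (5). ■

Note that $n'$ cancels between (6) and (7). This is why the rival may have any number of labels. The next lemma passes from the function $\pi$ to its individual terms.

**Lemma 3** *Suppose the $\beta_y$ are affinely independent over $\mathbb Q$, $\pi$ is not constant, $\pi'=\pi$ on $\mathbb R^k$, and $K'\le K$. Then $K'=K$ and $F'(u)=ce^{\gamma^Tu}F(u)$ for some $c>0$ and $\gamma\in\mathbb R^k$.*

**Proof** Let $G\subset\mathbb R^k$ be the group generated by all $\beta_y$ and $\beta'_y$. It is free abelian of finite rank, so exponential sums with exponents in $G$ form a Laurent polynomial ring. Let $G_0$ be the subgroup generated by the $\beta_y-\beta_1$.

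Choose $j$ with $F_j/F_1$ not constant. After division by $e^{\beta_1^Tu}$, both $F_1$ and $F_j$ are polynomials of degree at most one in the independent variables $e^{(\beta_y-\beta_1)^Tu}$, $y>1$. All coefficients of $F_1$ are positive. Thus $F_1$ is prime in the Laurent ring of $G_0$ and does not divide $F_j$.

The identity $F_1'F_j=F_1F_j'$ holds separately for the parts of $F'_1$ and $F'_j$ in each coset of $G_0$. So $F_1$ divides $F'_1$, and $F'=HF$ for a scalar exponential sum $H$.

The Newton polytope of $F_1'=HF_1$, taken in $G\otimes\mathbb R$, is the Minkowski sum of those of $H$ and $F_1$. Its dimension is therefore at least $K-1$. Hence $K'=K$, and the $\beta'_y$ are affinely independent over $\mathbb Q$. Exchanging the two parameters gives $F=H'F'$. Thus $H$ is a unit, that is, a single exponential. ■

We consider two sets of conditions. The first asks more of the weight vectors, and the second asks more of the second view.

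- **(A)** The entries of $\beta$ are algebraically independent over $\mathbb Q$, and $R\ge k+2$.
- **(B)** Any $k+2$ columns of $W$ are linearly independent, and there is no $v\neq0$ for which all $(\beta_y-\beta_1)^Tv$ are integers.

In each case the requirement on $\beta$ holds almost everywhere.

**Lemma 4** *Under (A) or (B), the hypotheses of Lemma 2 hold. Moreover, almost every $u\in\mathbb R^k$ is the only preimage of $\pi(u)$.*

**Proof** For a $K\times j$ matrix $V$, the Cauchy–Binet formula expresses the exterior product of the columns of $WD(u)V$ as

$$\sum_{|I|=j}\det(V_I)\,\exp\Big(\sum_{y\in I}\beta_y^Tu\Big)\bigwedge_{y\in I}w_y. \tag{8}$$

*Hypotheses under (A).* Take $V=B$. The exponents in (8) are distinct, every $\det(B_I)$ is nonzero, and some exterior product is nonzero. Thus $\rho(\mathcal A)=k+1$.

A rational subspace $S\ni\mathbf 1$ of codimension $r$ is the kernel of a rational $r\times K$ matrix $N$ of rank $r$ with $N\mathbf 1=0$. Algebraic independence gives $\operatorname{rank}(N\beta)=\min(r,k)$. So if $\dim(S\cap\mathcal A)\ge2$, this dimension equals $k+1-r$. On the other hand, $\rho(S)\ge R-r\ge k+2-r$.

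*Hypotheses under (B).* Let $V$ have rank $j\le k+2$, and choose $v$ so that the numbers $\beta_y^Tv$ are distinct. The sets $I$ with $\det(V_I)\ne0$ are the bases of a matroid, so exactly one of them maximizes $\sum_{y\in I}\beta_y^Tv$. Its term in (8) is nonzero and dominates at $u=\tau v$ for large $\tau$. Hence $\rho(S)\ge\min(\dim S,k+2)$ for every $S$.

By (B), $\mathcal A$ has dimension $k+1$, and its only rational vectors are multiples of $\mathbf 1$. So $\rho(\mathcal A)=k+1$. A rational $S$ with $\dim(S\cap\mathcal A)\ge2$ is not contained in $\mathcal A$, and (5) follows.

*Injectivity.* Suppose the last assertion fails. Then there are disjoint open balls $U_0,O_0$ such that $\pi(u)\in\pi(O_0)$ on a subset of $U_0$ of positive measure. Lemmas 1 and 2 give an invertible map $\varphi(u)=Au+b$, other than the identity, with $\pi\circ\varphi=\pi$. By analyticity this identity holds on $\mathbb R^k$. We show that no such map exists.

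Under (A), apply Lemma 3 to $F'=F\circ\varphi$. It gives a permutation $\sigma$ with $A^T\beta_{\sigma(y)}=\beta_y+\gamma$, so $\sigma$ preserves $\mathcal A$. This is a rational polynomial condition on $\beta$. By algebraic independence, $\sigma$ preserves every $k$-dimensional subspace of $\mathbb R^K/\mathbb R\mathbf 1$. Since $1\le k\le K-2$, it acts there as a scalar, and since $K\ge3$, it is the identity. Hence $A=I$. Comparing coefficients shows that $\beta_y^Tb$ does not depend on $y$, so $b=0$.

Under (B), let $J(u)$ be the $k$-dimensional volume factor of the Jacobian of $\pi$. It is not identically zero. By (8), each $k\times k$ minor of that Jacobian is a linear combination of products $\prod_{y\in I}q_y(u)$, where $I$ indexes $k+1$ affinely independent weight vectors. Each such product decays exponentially in $\|u\|$. The measure $J(u)\,du$ therefore has finite moments, and $\varphi$ preserves it. So $\varphi$ fixes its mean and preserves its nonsingular covariance. In particular, all eigenvalues of $A$ have modulus one.

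If $v$ is interior to the normal cone of a vertex $\beta_y$ of the polytope $\operatorname{conv}\{\beta_1,\dots,\beta_K\}$, then $\pi(u+\tau v)\to p_y$ as $\tau\to\infty$. The $p_y$ are distinct, so $A$ maps each of these cones into itself. Taking intersections, $A$ preserves the normal ray of each facet, and therefore fixes it pointwise. The facet normals span $\mathbb R^k$, so $A=I$. Since $\varphi$ has a fixed point, $b=0$. ■

**Theorem 1** *Suppose $f(z_1)$ has a density and (A) or (B) holds. Then every rival, whatever its finite number of labels, has $k'=k$ and satisfies $f'(z_1)=\varphi(f(z_1))$ almost surely for an invertible affine map $\varphi$.*

**Proof** By (4), the set of $u$ with $\pi(u)\in\pi'(\mathbb R^{k'})$ has positive measure. Lemmas 1, 2 and 4 give $k'=k$ and an invertible affine $\varphi$ with $\pi=\pi'\circ\varphi$ on a ball, hence everywhere. Now (4) reads $\pi(f)=\pi(\varphi^{-1}(f'))$. Since $f$ has a density, the last part of Lemma 4 applies. ■

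The arithmetic condition in (B) is necessary. If it fails, a change of coordinates and a common shift make the first coordinate of every $\beta_y$ a nonnegative integer $n_y$. Define a new first feature $u_1'$ by $e^{u_1}=e^{u_1'}+e^{2u_1'}$. Expanding $e^{n_yu_1}$ splits label $y$ into $n_y+1$ labels, each of which we give the law $P_y$. This is a rival whose features are not affine in $f$.

### 3.3. Recovering the Labels

Once the rival has at most $K$ labels, algebraic independence can be replaced by an open condition. Call a set *definable* if it is described by a first-order formula over the reals with $+,\times,<$ and $\exp$. This structure is o-minimal (Wilkie, 1996), so definable sets have a dimension with the following properties (van den Dries, 1998).

- A definable subset of $\mathbb R^N$ is null if and only if it has empty interior, and if and only if its dimension is below $N$.
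- Taking closures or projections does not increase the dimension.
- A definable family of sets of dimension at most $b$, indexed by a set of dimension at most $a$, has total dimension at most $a+b$.

**Theorem 2** *For every $k\ge1$ and $K\ge k+2$ there is an open set $\mathcal B\subset\mathbb R^{K\times k}$, whose complement has measure zero, with the following property. If $\beta\in\mathcal B$ and $f(z_1)$ has a density, then the model is identifiable if and only if $R\ge k+2$.*

**Proof** Call $\theta'$ *equivalent* to $\theta$ if $K'=K$, $k'=k$, and $F'(\varphi(u))=ce^{\gamma^Tu}F(u)$ for some $c,\gamma$ and invertible affine $\varphi$. Since the $\beta_y$ are distinct, this implies $q'_y\circ\varphi=q_y$ after renaming the labels.

Let $\mathcal B_0$ consist of the $\beta$ with distinct rows for which the following hold, for every $R\in\{k+2,\dots,K\}$ and every $R\times K$ matrix $W$ of rank $R$ with positive first row.

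1. If $K'\le K$, $k'\le k$, and $\theta'$ is not equivalent to $\theta$, then $Z_{\theta'}=\{u:\pi(u)\in\pi'(\mathbb R^{k'})\}$ has empty interior.
2. The set of $u$ for which $\pi(u)$ has a second preimage has empty interior.

The set $\mathcal B_0$ is definable. By Lemmas 1–4, it contains every $\beta$ with algebraically independent entries. Its complement is thus definable and null, and so is the closure of its complement. Let $\mathcal B$ be the interior of $\mathcal B_0$.

Suppose $R\ge k+2$, and take a rival with $K'\le K$. By (4), the definable set $Z_{\theta'}$ has positive measure, hence nonempty interior. By property 1, $\theta'$ is equivalent to $\theta$. By property 2 and (4), $f'=\varphi(f)$ almost surely. Thus $P'(y|z_1)=P(y|z_1)$ after renaming, and (3) gives $P'_y=P_y$.

Now suppose $R\le k+1$. The points $p_y$ affinely span $\mathbb R^{R-1}$. Take $\beta'_y=p_y$, $P'_y=P_y$, and any $c'_y>0$. Then $\pi'$ is the mean map of a minimal exponential family on the points $p_y$. It is a diffeomorphism from $\mathbb R^{R-1}$ onto the interior of their convex hull (Barndorff-Nielsen, 1978); for $R=1$ both sets are single points. This interior contains $\pi(f(z_1))$, so we may define $f'=(\pi')^{-1}\circ\pi\circ f$.

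The mean of $t$ determines a mixture of the $P_y$. Keeping the law of $z_1$, we therefore obtain a rival with $K$ labels and dimension $R-1\le k$. Its vector of log posteriors always lies in $\log c'+T$, where $T$ is the column space of the matrix with rows $(1,p_y^T)$. Since $\dim T=R<K$, different cosets give a continuum of distinct rivals. Only finitely many can be renamings of the true model. ■

When the model is identifiable, the unlabeled distribution leaves at most $K!$ candidates for the Bayes classifier based on both views. By Hoeffding's inequality, choosing the one with least training error on $N$ labeled examples gives expected excess error $O(\sqrt{K\log K/N})$. Neither $k$ nor $K$ needs to be known: $k$ is the smallest dimension that fits the unlabeled distribution, and $K$ is the smallest number of labels that fits it in that dimension.

The set $\mathcal B$ does not depend on the second view, so special second views are covered. If $z_2$ is a label corrupted by class-dependent noise, any transition matrix of rank at least $k+2$ is identified. If $z_2$ only reports which of $k+2$ nonempty superclasses contains $y$, the fine classes are still identified.

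## 4. Finite Vocabularies and Computation

### 4.1. Finite Vocabularies

In language applications $z_1$ takes finitely many values, so $f(z_1)$ has no density. Sufficiently many generic feature vectors can replace it. The counting argument is of the kind used by Sontag (2002).

**Theorem 3** *Fix $\beta\in\mathcal B$, weights $c_y>0$, laws $P_y$ of rank $R\ge k+2$, and a law for $z_1$ with full support on $\{1,\dots,n\}$, where $n>K(k+R)$. For almost every $(f(1),\dots,f(n))\in\mathbb R^{nk}$, the resulting model is identifiable.*

**Proof** Fix $K'\le K$ and $k'\le k$. The parameters $\theta'$ that are not equivalent to $\theta$ form a definable set of dimension at most $K(k+R)$. For each of them, $Z_{\theta'}$ has dimension at most $k-1$. The union of the sets $(Z_{\theta'})^n$ therefore has dimension at most

$$K(k+R)+n(k-1)<nk,$$

and is null. Outside these finitely many null sets, (4) forces every rival with $K'\le K$ to have an equivalent parameter.

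For almost every choice of features, each $f(i)$ is also the only preimage of $\pi(f(i))$, so the posteriors agree after renaming. Finally, the $q_y$ are linearly independent analytic functions and $n\ge K$. Hence the matrix $(q_y(f(i)))$ has rank $K$ for almost every choice, and (3) determines the $P_y$. ■

If $z_2$ takes $m$ values, this is a uniqueness theorem for nonnegative factorizations of an $n\times m$ matrix in which one factor has the form (2). The inner dimension $K$ may be much larger than $m$.

### 4.2. Replacing EM When the Rank Is K

Suppose $R=K$, which is the non-degenerate case of Ando and Zhang (2007). Let $z_1\in\mathbb R^d$, and let

$$g(z_1)=\mathbf E[t|z_1]=\frac{F(f(z_1))}{F_1(f(z_1))}$$

be the unconstrained least squares solution of the auxiliary problems. The following procedure uses only $g$ and its Jacobian $\nabla g$.

1. Draw $K^2$ independent unlabeled inputs $z^{(i)}$.
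2. Compute the linear space $\mathcal G$ of $K\times K$ matrices $A$ such that, for every $i$, the vector $Ag(z^{(i)})$ lies in the span of $g(z^{(i)})$ and the columns of $\nabla g(z^{(i)})$.
3. Diagonalize a Gaussian random element of $\mathcal G$, and scale each eigenvector to have first coordinate $1$.
4. Output the coordinates of $g(z_1)$ in this basis.

Step 2 computes the Lie algebra of linear symmetries of a cone. This device has been used for manifold estimation (Cahill et al., 2023) and for recognizing toric varieties (Maraj & Pal, 2023; Kahle & Vill, 2024).

**Theorem 4** *Let $R=K\ge k+2$. Suppose that any $k+1$ of the $\beta_y$ are affinely independent, and that the differences $\beta_y-\beta_{y'}$, $y\ne y'$, are distinct. Suppose also that $f(z_1)$ has a density, and that $f$ is almost surely differentiable at $z_1$ with Jacobian of rank $k$. Then with probability one the procedure outputs $P(y|z_1)$, up to a fixed renaming of the labels.*

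**Proof** Put $u=f(z)$ and $C=W^{-1}AW$. The span in step 2 is $WD(u)\mathcal A$, so the constraint at $z$ reads

$$\Big(\sum_{y'}C_{yy'}\,e^{(\beta_{y'}-\beta_y)^Tu}\Big)_{y=1}^K\in\mathcal A. \tag{9}$$

Suppose (9) holds for all $u$. By linear independence of the exponentials, the diagonal of $C$ lies in $\mathcal A$, and $C_{yy'}\mathbf e_y\in\mathcal A$ for $y\ne y'$. But $\mathbf e_y\notin\mathcal A$, since an affine function that vanishes at $k+1$ of the weight vectors is zero. So the matrices satisfying (9) for all $u$ are exactly

$$\mathcal G_*=\{W\operatorname{diag}(a)W^{-1}:a\in\mathcal A\}.$$

By analyticity, a matrix outside $\mathcal G_*$ violates (9) for almost every $u$. Each new input therefore almost surely lowers the dimension of the solution space, until that space equals $\mathcal G_*$. Thus $K^2$ inputs suffice.

Almost every $a\in\mathcal A$ has distinct entries, so step 3 returns the vectors $\mathbf E[t|y]$. The claim follows from $g(z_1)=\sum_yP(y|z_1)\mathbf E[t|y]$. ■

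## 5. Conclusion

We determined when one low-dimensional log-linear view identifies a two-view model. For generic weight vectors and features with a density, the answer is rank at least $k+2$, however many labels there are beyond $k+1$. This gives a precise form to the uniqueness suggested by Ando and Zhang (2007). It also allows the features to be unknown and the rank to be far below the number of labels.

The results assume exact conditional independence and an exact softmax. We have not bounded the number of unlabeled examples needed, and Theorem 4 uses the exact auxiliary predictor. Efficient recovery for $k+2\le R<K$ remains open.

## References

Allman, E. S., Matias, C., & Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37.

Ando, R. K., & Zhang, T. (2007). Two-view feature generation model for semi-supervised learning. *ICML*.

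arXiv:2612.49199. Sufficient conditions for the identifiability of exponential-family recognition-parametrised models.

Ax, J. (1971). On Schanuel's conjectures. *Annals of Mathematics*, 93, 252–268.

Barndorff-Nielsen, O. (1978). *Information and exponential families in statistical theory*. Wiley.

Cahill, J., Mixon, D. G., & Parshall, H. (2023). Lie PCA: Density estimation for symmetric manifolds. *Applied and Computational Harmonic Analysis*.

Donoho, D., & Stodden, V. (2003). When does non-negative matrix factorization give a correct decomposition into parts? *NIPS*.

Gresele, L., Rubenstein, P. K., Mehrjou, A., Locatello, F., & Schölkopf, B. (2019). The incomplete Rosetta Stone problem: Identifiability results for multi-view nonlinear ICA. *UAI*.

Hall, P., & Zhou, X.-H. (2003). Nonparametric estimation of component distributions in a multivariate mixture. *Annals of Statistics*, 31.

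Hausman, J. A., Abrevaya, J., & Scott-Morton, F. M. (1998). Misclassification of the dependent variable in a discrete-response setting. *Journal of Econometrics*, 87.

Jiang, W., & Tanner, M. A. (1999). On the identifiability of mixtures-of-experts. *Neural Networks*, 12.

Kahle, T., & Vill, J. (2024). Efficiently deciding if an ideal is toric after a linear coordinate change. Preprint.

Kruskal, J. B. (1977). Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 18.

Lee, J. D., Lei, Q., Saunshi, N., & Zhuo, J. (2021). Predicting what you already know helps: Provable self-supervised learning. *NeurIPS*.

Li, X., Liu, T., Han, B., Niu, G., & Sugiyama, M. (2021). Provably end-to-end label-noise learning without anchor points. *ICML*.

Maraj, A., & Pal, A. (2023). Symmetry Lie algebras of varieties with applications to algebraic statistics. Preprint.

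Roeder, G., Metz, L., & Kingma, D. P. (2021). On linear identifiability of learned representations. *ICML*.

Sontag, E. D. (2002). For differential equations with r parameters, 2r+1 experiments are enough for identification. *Journal of Nonlinear Science*, 12.

Tosh, C., Krishnamurthy, A., & Hsu, D. (2021). Contrastive learning, multi-view redundancy, and linear models. *ALT*.

van den Dries, L. (1998). *Tame topology and o-minimal structures*. Cambridge University Press.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, 9.

Zilber, B. (2002). Exponential sums equations and the Schanuel conjecture. *Journal of the London Mathematical Society*, 65.
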